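# A DETERMINISTIC NEAR-QUADRATIC MAXIMUM FLOW ALGORITHM USING GLOBAL ORDERINGS

Claude

*Autonomous unpublished manuscript*

*Abstract* Matsuoka and Fujishige computed a maximum flow by alternating global vertex orderings with push operations. Bernstein, Blikstad, Li, Saranurak and Tu later found orderings that give a running time of $\tilde O(n^2\log U)$, but their algorithm is randomized except in the case of vertex capacities. We give a deterministic algorithm with this running time for directed networks with $n$ vertices and integer arc capacities at most $U$. For dense networks with polynomially bounded capacities this is optimal up to a polylogarithmic factor. The main new ingredient is a deterministic weak expander decomposition with polylogarithmic loss. For every fixed $\eta>0$, it takes $\tilde O(m+n^{1+\eta})$ time on undirected graphs with $m$ edges and polynomially bounded integer weights.

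**Keywords**: Algorithm, maximum flow, vertex ordering, derandomization, expander decomposition

## 1. Introduction

Nagamochi and Ibaraki [18] showed that a well-chosen vertex ordering, the maximum adjacency (MA) ordering, leads to fast deterministic algorithms for graph connectivity. Fujishige [8] carried this idea over to the maximum flow problem, and Matsuoka and Fujishige [17] combined it with preflows. In a network with $n$ vertices, $m$ arcs and integer capacities at most $U$, each of their orderings recovers a $1/n$ fraction of the missing flow value. They therefore use $O(n\log nU)$ orderings, and their time bound is at least cubic for dense networks. This raises the question of how fast a deterministic algorithm built from global orderings and pushes can be.

With randomization the answer is known for dense networks. Bernstein, Blikstad, Saranurak and Tu [2] let an ordering guide a weighted push-relabel method and obtained $n^{2+o(1)}\log U$ time. Together with Li [1] they improved this to $\tilde O(n^2\log U)$, where $\tilde O$ hides powers of $\log n$, and they derandomized the case of vertex capacities. A randomized interior point method [5] also takes near-linear time on dense networks. A recent preprint [24] announces near-linear time at all densities, and to our knowledge it too relies on randomized tools. The best deterministic bound we know of for arc capacities is $m^{1+o(1)}\log U$ [3, 4, 15], with an overhead that exceeds every power of $\log n$.

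In this paper we give a deterministic $\tilde O(n^2\log U)$-time maximum flow algorithm for directed networks with integer arc capacities (Theorem 5.6). To our knowledge it is the first deterministic algorithm for general arc-capacitated networks that takes near-linear time in any range of densities.

The obstacle is expander decomposition. With arc capacities a single flow may connect on the order of $n^2$ pairs of vertices, so the auxiliary graphs from which the ordering is built are dense. The deterministic decompositions of [6, 14] need $m^{1+\eta}$ time to achieve polylogarithmic loss. We reduce this to $\tilde O(m+n^{1+\eta})$ for the weak form of decomposition, in which expansion is measured in the whole graph, assuming polynomially bounded integer weights (Theorem 4.4). This is near-linear whenever $m\ge n^{1+\eta}$. The idea is to use an extractor to pair up the edges at every vertex, so that the resulting two-edge paths fall into many graphs with few vertices each.

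Much of our framework comes from earlier work.

- The procedure of Section 3 is a variant of the weighted push-relabel method of [2].
- The hierarchy with low-capacity hubs, the way cuts are read off from it, and the removal of hubs level by level follow [1].
- We use the cut-matching game [13] in its directed form [16], with the cut player and entropy argument of [12].
- Sparsification through expander decomposition is due to [22], and is made deterministic in [6].
- Replacing two-edge paths by an expander is the derandomized square of [19]. The use of extractors where eigenvalue bounds are too weak goes back to [23].

Besides Section 4, our contribution is a simple way to end the directed game (Lemmas 5.3 and 5.4). It takes the place of the randomized non-stop game of [7] and needs no expander pruning.

Section 2 fixes notation and states the known results that we use. Section 3 describes how flow is pushed along a given ordering, and Section 4 gives the decomposition algorithm. Section 5 constructs the orderings and presents the maximum flow algorithm. Section 6 concludes.

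## 2. Flows, Orderings and Known Results

Let $\mathcal N=(G=(V,A),s^+,s^-,c)$ be a network with $|V|=n$, no loops or parallel arcs, and positive integer capacities at most $U\ge2$. An arithmetic operation on integers of $O(\log nU)$ bits takes unit time. We assume that $n$ exceeds a suitable constant. For $X,Y\subseteq V$, let $c(X,Y)$ be the total capacity of the arcs from $X$ to $Y$. We put $x^+=\max\{x,0\}$.

A *flow* is a function $\varphi$ on the arcs with $0\le\varphi\le c$. It is integral unless we say otherwise. Its *boundary* $\partial\varphi(v)$ is the outflow of $v$ minus the inflow. An *$s^+$–$s^-$ flow* has zero boundary outside $\{s^+,s^-\}$, and its value is $\partial\varphi(s^+)$. The *residual arcs* are the unsaturated arcs and the reversals of the arcs with positive flow.

A *demand vector* is an integer vector $b$ on the vertices with sum zero. Its positive entries are supplies and its negative entries are demands. A flow *routes* $b$ if $\partial\varphi=b$. It *partly routes* $b$ if each $\partial\varphi(v)$ lies between $0$ and $b(v)$. In that case its value is $\sum_v(\partial\varphi(v))^+$, and $b-\partial\varphi$ gives the *unmet* supplies and demands.

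An *ordering* assigns positions $\mathrm{pos}(v)=1,2,\dots$ to the vertices. An arc $(u,v)$ is *forward* if $\mathrm{pos}(u)<\mathrm{pos}(v)$, and *backward* otherwise. Its *span* is $w(u,v)=|\mathrm{pos}(u)-\mathrm{pos}(v)|$.

For a weighted undirected graph $H$, let $\kappa_H(S)$ be the weight of the edges with exactly one end in $S$. For nonnegative vertex weights $\omega$, put
$$\omega\langle C,S\rangle=\min\{\omega(C\cap S),\ \omega(C\setminus S)\}.$$
A partition $\mathcal C$ of $V(H)$ is an *$(\varepsilon,\Lambda)$-decomposition* of $(H,\omega)$ if
$$\sum_{C\in\mathcal C}\kappa_H(C)\le\varepsilon\,\omega(V(H)), \tag{2.1}$$
$$\kappa_H(S)\ge\frac{\varepsilon}{\Lambda}\sum_{C\in\mathcal C}\omega\langle C,S\rangle\qquad(S\subseteq V(H)). \tag{2.2}$$
This is what we mean by a weak expander decomposition with loss $\Lambda$.

We use the following known results. All the algorithms in them are deterministic.

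**(K1) Dynamic trees** [21]. A rooted forest with arc costs can be maintained in logarithmic amortized time under linking, cutting, finding a root, and minimizing or adding along a path to the root.

This has a standard consequence for a flow with $q$ arcs and $p$ vertices. In $\tilde O(p+q)$ time we can cancel its cycles, decompose the rest into at most $p+q$ paths, and list their ends and amounts. By repeating the computation with a second cost on each arc, we can form the sum of the same paths with any other prescribed amounts.

**(K2) Flow rounding** [11]. A fractional $s^+$–$s^-$ flow in a network with integer capacities can be changed in $\tilde O(m+n)$ time into an integral one of at least the same value.

**(K3) Expanders** [9] (see also [6]). There is a constant $c_0$ with the following property. For every $p$ one can construct in $O(p)$ time a multigraph on $p$ vertices with degrees at most $c_0$ and $\kappa(S)\ge\min\{|S|,p-|S|\}$ for all $S$.

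**(K4) Extractors** [10]. For $2k\le\ell$ there is a map $\mathrm{Ext}:\{0,1\}^\ell\times\{1,\dots,T\}\to\{0,1\}^k$ with $T=\ell^{O(1)}$, computable in $\ell^{O(1)}$ time, with the following property. If $u$ is uniform on any set of at least $2^{2k}$ strings and $j$ is independent and uniform, then $\mathrm{Ext}(u,j)$ is within total variation distance $1/14$ of uniform.

**(K5) Weighted expander decomposition** [14]. Fix $\eta>0$ and $\varepsilon\in(0,1)$. Let $H$ have $p$ vertices and $q$ edges. Suppose that $p$, $q$, the integer edge weights and the integer vertex weights $\omega\ge0$ are at most $n^{O(1)}$. Then an $(\varepsilon,\Lambda_0)$-decomposition with $\Lambda_0=(\log n)^{O(1)}$ can be found in $\tilde O((p+q)n^\eta)$ time. In [14] each class is an expander as an induced subgraph, and (2.2) follows by summing over the classes.

## 3. Pushing Flow along an Ordering

Consider an ordered network $\mathcal M$ with $N$ vertices and no parallel arcs. We keep an integer label $d(v)$ at each vertex. A residual arc $(u,v)$ of span $w$ is *admissible* if
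$$\lfloor d(u)/w\rfloor\ge\lfloor d(v)/w\rfloor+2 .$$
Thus an arc of large span has to be examined only rarely.

**Procedure** Push$(\mathcal M,b,h)$

**Step 0**: Put $\varphi\leftarrow0$ and $d\leftarrow0$.

**Step 1**: While some vertex $v$ with $d(v)<h$ has no unmet demand and no admissible outgoing arc, put $d(v)\leftarrow d(v)+1$.

**Step 2**: If every vertex with unmet supply has label $h$, return $\varphi$ and $d$. Otherwise start from a vertex with unmet supply and label below $h$, and follow admissible arcs to a vertex with unmet demand. Augment along this path as far as the supply, the demand and the residual capacities allow. Go to Step 1.

**Lemma 3.1.** Push *takes $O(N(N+h)\log^2N)$ time and partly routes $b$. If $F$ is the value of the resulting flow $\varphi$, then the following hold.*

(a) *Vertices with unmet supply have label $h$, and vertices with unmet demand have label $0$.*

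(b) *Every residual arc satisfies $d(u)-d(v)\le3w(u,v)$.*

(c) *$\sum\varphi(u,v)w(u,v)\le hF$ and $\sum\varphi(u,v)(d(u)-d(v))^+\le4hF$.*

(d) *The flow on the arcs incident to any one vertex sums to at most $2F$.*

*Proof.* An admissible arc has $d(u)-d(v)>w(u,v)$. After Step 1, each vertex of label below $h$ has unmet demand or an admissible outgoing arc. So the path in Step 2 exists, is simple, and has total span below $h$. This proves (d) and the first inequality of (c). Statement (a) is immediate.

Every residual arc of span $w$ satisfies $\lfloor d(u)/w\rfloor\le\lfloor d(v)/w\rfloor+2$ throughout. Indeed, $d(u)$ is raised only when the arc is not admissible, and a new residual arc leads to a higher label. This gives (b).

We have $\sum\varphi(u,v)(d(u)-d(v))=\sum_vd(v)\partial\varphi(v)\le hF$. By (b) for the reversed arcs, the negative terms of the first sum total at least $-3\sum\varphi w\ge-3hF$. This gives the second inequality of (c).

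For an arc of span $w$, the rounded labels at its ends change at most $2h/w$ times. Between two saturations of a residual arc its reversal must become admissible, which requires such a change. Hence the arc changes admissibility $O(1+h/w)$ times. There are $O(N)$ arcs of each span, so there are $O(N^2+Nh\log N)$ events in all.

When a label becomes $x$, we inspect only the incident arcs whose spans divide $x$, using a table of divisors. Each vertex with an admissible outgoing arc keeps one of them in a dynamic tree until it ceases to be admissible. Each augmentation saturates an arc or exhausts a supply or a demand. The time bound follows from (K1). □

## 4. Deterministic Decomposition of Dense Graphs

In this section graphs are undirected, and all weights are integers bounded by $n^{O(1)}$. Fix $\eta\in(0,1]$. The exponents of logarithms may depend on $\eta$.

A graph $H'$ with $V(H')\supseteq V(H)$ is a *$\Lambda$-sparsifier* of $H$ if
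$$\kappa_H(S)\le\min\{\kappa_{H'}(S')\mid S'\cap V(H)=S\}\le\Lambda\,\kappa_H(S)\qquad(S\subseteq V(H)).$$
A sum of $\Lambda$-sparsifiers with disjoint sets of extra vertices is a $\Lambda$-sparsifier of the sum.

**Lemma 4.1.** *Let $H'$ be a $\Lambda$-sparsifier of $H$, and give its extra vertices weight zero. An $(\varepsilon,\Lambda_0)$-decomposition of $(H',\omega)$ restricts to an $(\varepsilon,\Lambda\Lambda_0)$-decomposition of $(H,\omega)$.*

*Proof.* Each class $C$ has $\kappa_H(C\cap V(H))\le\kappa_{H'}(C)$, which gives (2.1). For (2.2), apply (2.2) in $H'$ to a set $S'$ that attains the minimum above. □

### 4.1. Pairing the edges at a vertex

Let $B=2^k$ be the largest power of two not exceeding $n^{\eta/4}$, and put $K=B^2$ and $D=6BK$. Let $V_0$ be a set of $p$ vertices with $D\le p\le n$, named by strings of length $\lceil\log_2n\rceil$. Take Ext from (K4), so that $T=(\log n)^{O(1)}$.

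Each vertex $u$ has $T$ *tokens* $(u,j)$. The token $(u,j)$ lies in the *bucket* $\mathrm{Ext}(u,j)$, which is one of $B$ buckets. By (K4), every $X\subseteq V_0$ with $|X|\ge K$ has the following property:
$$\text{at most }B/7\text{ buckets contain fewer than }|X|T/(2B)\text{ tokens of }X. \tag{4.1}$$
Call a bucket *small* if it contains at most $2pT/B$ tokens of $V_0$. Again by (K4), at most $B/14$ buckets are not small.

Now let $Y\subseteq V_0$ with $|Y|\ge D$. A bucket is *good* for $Y$ if it is small and contains at least $|Y|T/(2B)$ tokens of $Y$. At most $3B/14$ buckets are not good. Let $Y'$ consist of the vertices of $Y$ that have at least $T/2$ tokens in good buckets.

In each good bucket, build the graph of (K3) on the tokens of $Y'$. Then identify every token with its vertex and delete loops. We call the resulting multigraph $E_Y$.

**Lemma 4.2.** *We have $|Y\setminus Y'|<K$. For every vertex set $S$, with $x=\min\{|Y'\cap S|,|Y'\setminus S|\}$,*
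$$Tx/4\le\kappa_{E_Y}(S)\le c_0Tx .$$

*Proof.* Suppose that $|Y\setminus Y'|\ge K$. More than half of the tokens of this set lie in at most $3B/14$ buckets, which contradicts (K4).

The upper bound holds because $E_Y$ has degrees at most $c_0T$. For the lower bound, let $X$ and $X'$ be the two sides of $Y'$, with $|X|=x$. Let $x_\beta$ and $x'_\beta$ be their numbers of tokens in bucket $\beta$. By (K3),
$$\kappa_{E_Y}(S)\ge\sum_{\beta\text{ good}}\min\{x_\beta,x'_\beta\}.$$

Suppose that $x<K$. A good bucket contains at least $3KT$ tokens of $Y$, hence at least $2KT$ tokens of $Y'$. Since $x_\beta<KT$, every minimum equals $x_\beta$. The sum is then at least $Tx/2$ by the definition of $Y'$.

Suppose that $x\ge K$. Apply (4.1) to $X$ and to $X'$. At least $B-3B/14-2B/7=B/2$ good buckets have $\min\{x_\beta,x'_\beta\}\ge xT/(2B)$, and the bound follows. □

The buckets do not depend on $Y$. A sum of any number of graphs $E_Y$ therefore splits into at most $B$ graphs, one for each small bucket, with at most $2pT/B$ vertices each. This allows a recursion on the number of vertices.

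### 4.2. The sparsification procedure

Let $H$ have $p\le n$ vertices. Writing the weights in binary, we express $H$ as a weighted sum of $O(\log n)$ simple unweighted graphs, and we sparsify these separately.

For each of them, make a left copy and a right copy of the vertex set. Let each edge join the left copy of one end to the right copy of the other. A sparsifier of this bipartite graph gives one of the original graph when the two copies are identified. The following procedure treats the bipartite graph, with $V_0$ as its left side.

**Procedure** Sparsify

**Step 1**: (Removing light stars)
For each right vertex $v$, let $Y_v$ be its current set of neighbors. If $|Y_v|<D$, move all edges at $v$ to the output. Otherwise move the edges between $v$ and $Y_v\setminus Y'_v$ to the output. Let $H_0$ be the remaining graph, and stop if it has no edges.

**Step 2**: (Recursion on the buckets)
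Let $E$ be the sum of the graphs $E_{Y_v}$ with $|Y_v|\ge D$. Split $E$ according to the buckets, merge parallel edges, and sparsify each part recursively. The sum of the results is a sparsifier $E'$ of $E$.

**Step 3**: (Decomposing the left side)
Let $\omega(u)$ be the degree in $H_0$ of the left vertex $u$. Apply (K5) to $E'$ with $\varepsilon=1/8$ and exponent $\eta/4$. Restrict the result to a partition $\mathcal C$ of $V_0$.

**Step 4**: (Replacing edges by stars)
For each $C\in\mathcal C$, let $F_C$ consist of the edges $uv$ of $H_0$ such that $u\in C$ and $C$ contains more than half of $Y'_v$. Add a new vertex to the output, and join it to each end $x$ of an edge of $F_C$ with weight $\deg_{F_C}(x)$. Delete all the sets $F_C$ and go to Step 1.

**Lemma 4.3.** *For a graph with $p\le n$ vertices and $q$ edges, this method produces a $(\log n)^{O(1)}$-sparsifier with $\tilde O(pD)$ edges in $\tilde O(q+pn^\eta)$ time.*

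*Proof.* We first count the iterations. If $C$ contains at most half of $Y'_v$, then $\kappa_{E_{Y_v}}(C)\ge T|C\cap Y'_v|/4$ by Lemma 4.2. By Lemma 4.1, the number of edges left after Step 4 is therefore at most
$$\frac4T\sum_{C}\kappa_E(C)\le\frac{\omega(V_0)}2=\frac{|E(H_0)|}2 .$$
So there are $O(\log n)$ iterations. Each outputs at most $pD$ edges in Step 1. It outputs at most $2p$ edges in Step 4, because each vertex meets at most one set $F_C$. This proves the size bound.

A recursive call has at most $2pT/B\le pn^{-\eta/8}$ vertices, and there is no recursion when $p<D$. Hence the depth of the recursion is $O(1/\eta)$. The calls made in one iteration have at most $pT$ vertices and $c_0Tq$ edges together. Thus all calls together have $\tilde O(p)$ vertices and $\tilde O(q)$ edges. Apart from its recursive calls, a call with $p'$ vertices and $q'$ edges takes $\tilde O(q'+p'Dn^{\eta/4})$ time. Since $D\le6n^{3\eta/4}$, the time bound follows.

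It remains to compare cuts. Let $S$ be a set of left and right vertices, with complement $\bar S$. Write $\mathrm{vol}_C(S)=\sum_{x\in S}\deg_{F_C}(x)$. When its center is placed optimally, the star for $C$ contributes
$$\min\{\mathrm{vol}_C(S),\mathrm{vol}_C(\bar S)\}\ge\kappa_{F_C}(S).$$
Every edge is either moved to the output or put in exactly one set $F_C$. This proves the lower inequality in the definition of a sparsifier.

For the upper inequality, suppose inductively that $E'$ is a $\Lambda'$-sparsifier. Choose $S_C\in\{S,\bar S\}$ with $\omega(C\cap S_C)=\omega\langle C,S\rangle$. An edge of $F_C$ with its right end in $S_C$ either has its left end there or is cut by $S$. Hence
$$\mathrm{vol}_C(S_C)\le2\,\omega\langle C,S\rangle+\kappa_{F_C}(S).$$
On whichever side $v$ lies, $S$ cuts at least $\min\{|Y'_v\cap S|,|Y'_v\setminus S|\}$ edges at $v$. Lemmas 4.1 and 4.2 now give
$$\sum_C\omega\langle C,S\rangle\le8\Lambda'\Lambda_0\,\kappa_E(S\cap V_0)\le8c_0T\Lambda'\Lambda_0\,\kappa_{H_0}(S).$$
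Summing over the iterations, we see that the output is an $O(T\Lambda_0\Lambda'\log n)$-sparsifier. The recursion has constant depth, so the final factor is polylogarithmic. □

Applying (K5) to this sparsifier and using Lemma 4.1, we obtain the following theorem.

**Theorem 4.4.** *Fix $\eta\in(0,1]$ and $\varepsilon\in(0,1)$. Let $H$ be an undirected graph with $p\le n$ vertices and $q$ edges, whose edge weights and vertex weights $\omega$ are nonnegative integers at most $n^{O(1)}$. Then an $(\varepsilon,\Lambda)$-decomposition of $(H,\omega)$ with $\Lambda=(\log n)^{O(1)}$ can be found deterministically in $\tilde O(q+pn^\eta)$ time.*

## 5. A Deterministic Maximum Flow Algorithm

Until the proof of Theorem 5.6 we assume that all capacities are at most $n^2$. We shall find a flow whose value is at least $1/30$ of the maximum.

Let $\Lambda\ge1$ be the loss in Theorem 4.4 for $\eta=1$, $\varepsilon=1/100$ and weights at most $n^7$. Define, in this order,
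$$L=\lceil4\log_2n\rceil+1,\qquad R=\lceil2\log_2n\rceil+1,\qquad \Phi=\frac1{1200R\Lambda},$$
$$t=\lceil4\Phi^{-2}\ln(100n^6)\rceil,\qquad \delta=\frac1{200t},\qquad \Delta=\lceil6\delta^{-1}\ln n\rceil,$$
$$r=\lceil7\log_{9/8}n\rceil,\qquad \sigma=4rtRL,\qquad \Gamma=72\Delta\sigma .$$
All these numbers and their reciprocals are at most $(\log n)^{O(1)}$. In particular we may assume $\sigma\le n$.

### 5.1. Orderings and hubs

The ordering is built in stages $i=1,\dots,L$. Stage $i$ starts from an arc set $A_i$, where $A_1=A$. Let $\mu_i(v)$ be the total capacity of the arcs of $A_i$ incident to $v$.

The stage produces an ordered partition $\mathcal P_i$ of $V$ and, in each class, a subset called its *core*. We put $\nu_i=\mu_i$ on the cores and $\nu_i=0$ elsewhere. The set $A_{i+1}$ consists of

- the arcs from a later class of $\mathcal P_i$ to an earlier class, and
- the arcs of $A_i$ with an end outside the cores.

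The initial ordering of $V$ is arbitrary. At the end of stage $i$ we sort the vertices by their classes in $\mathcal P_i$, keeping the previous order within each class.

Consider the situation after $i-1$ stages, where $1\le i\le L+1$. For $j<i$, a *$j$-block* is a nonempty intersection of one class from each of $\mathcal P_j,\dots,\mathcal P_{i-1}$. The $j$-blocks partition $V$ into intervals of the current ordering. The following property holds.

> (I) For every backward arc outside $A_i$ there is $j<i$ such that the arc belongs to $A_j$, its ends lie in one $j$-block, and $\nu_j=\mu_j$ at both ends.

Indeed, (I) is vacuous for $i=1$. After stage $i$, a backward arc outside $A_{i+1}$ has both ends in one class of $\mathcal P_i$, so it was backward before the stage. If it belongs to $A_i$, we take $j=i$. Otherwise its previous index $j$ still serves.

For $P\subseteq V$ we define an ordered network $\mathcal N_i(P)$. It contains the vertices of $P$ in their order after $i-1$ stages, and the arcs of $G$ inside $P$ with capacities $\Gamma c$. For each $j<i$ and each $j$-block $Q$ meeting $P$, it also has a *hub* $z_Q$ of level $j$. The hub is joined to each $v\in Q\cap P$ with $\nu_j(v)>0$ by two opposite arcs of capacity $\nu_j(v)$.

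We insert $z_Q$ just before the first vertex of $Q\cap P$. Hubs inserted at the same place are ordered arbitrarily. The network has at most $(L+1)|P|$ vertices. On it we always run Push with
$$h=32\Gamma(L+1)^2|P|,$$
which takes $\tilde O(|P|^2)$ time.

**Lemma 5.1.** *Run* Push *on $\mathcal N_i(P)$ with a demand vector supported on $P$, and let $F$ be the resulting value. In $\tilde O(|P|^2)$ time we can find $S\subseteq P$ that contains all vertices with unmet supply and none with unmet demand, and satisfies*
$$\Gamma\,c(S,P\setminus S)\le15F+\mu_i(P).$$

*Proof.* Put $J=(L+1)^2|P|$, so that $h=32\Gamma J$. The network has $N\le J$ vertices. Put $\rho_Q=(L+1)|Q\cap P|$ for each hub. Any two vertices of $(Q\cap P)\cup\{z_Q\}$ differ in position by at most $\rho_Q$, and $\sum_Q\rho_Q\le J$.

Define $y(v)=d(v)+3\,\mathrm{pos}(v)$. By Lemma 3.1(b), an unsaturated arc $(u,v)$ satisfies
$$y(u)-y(v)\le0\ \text{ if it is forward},\qquad y(u)-y(v)\le6w(u,v)\ \text{ if it is backward}. \tag{5.1}$$
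For each integer $\theta$ with $3N\le\theta<h$, let $S_\theta=\{v\in P\mid y(v)>\theta\}$. This set contains all vertices with unmet supply and none with unmet demand.

Call $\theta$ *clear* if $|\theta-y(z_Q)|>6\rho_Q$ for all hubs. At least $h-3J-13J\ge h/2$ values are clear. We bound the sum of $\Gamma c(S_\theta,P\setminus S_\theta)$ over the clear values. An arc $(u,v)$ leaves $S_\theta$ for at most $(y(u)-y(v))^+$ values of $\theta$, so unsaturated forward arcs contribute nothing. There are three other kinds of arcs.

1. Saturated arcs contribute at most $4hF+3hF=7hF$, by Lemma 3.1(c).

2. Unsaturated arcs of $A_i$ contribute at most $6J\Gamma\mu_i(P)=\frac3{16}h\mu_i(P)$.

3. Assign each remaining backward arc to a $j$-block $Q$ by (I). Call $v\in Q\cap P$ *loose* if one of its arcs to or from $z_Q$ is saturated. If neither end of an assigned arc is loose, then by (5.1) both ends have $y$-values within $6\rho_Q$ of $y(z_Q)$. Such an arc leaves no $S_\theta$ with $\theta$ clear.

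   By Lemma 3.1(d) at $z_Q$, the loose vertices have total $\nu_j$-weight at most $2F$. By (I), the assigned arcs with a loose end therefore have total capacity at most $2F$ in $G$. Each leaves at most $6\rho_Q$ of the sets. Over all blocks these arcs contribute at most $12\Gamma FJ=\frac38hF$.

Dividing by $h/2$, we see that some $S_\theta$ satisfies the claimed bound. We find the best one by sorting $P$ by $y$ and evaluating the cuts in turn. □

### 5.2. Constructing the next ordering

Stage $i$ starts with the one-class partition $(V)$ and applies the following procedure to every class until all classes are finished. Put $\omega=\sigma\mu_i$, and let $M=\omega(P)$ for the class $P$ at hand. Note that $M\le2\sigma n^4\le n^6$.

The procedure builds a weighted directed multigraph $W$ on $P$. We write $\kappa_W$ for the cut function of its underlying undirected graph. One execution of Steps 1 to 3 is a *round*.

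**Procedure** Split$(P)$

**Step 0**: If $M=0$, declare $P$ finished with an empty core. Otherwise let $W$ have no arcs.

**Step 1**: (Choosing a demand vector)
By Theorem 4.4, compute a $(1/100,\Lambda)$-decomposition of the undirected graph underlying $W$, with vertex weights $\omega$. If some class $C$ has $\omega(C)>2M/3$, put $X\leftarrow P\setminus C$ and call this round *final*. Otherwise let $X$ be a union of classes with $M/3\le\omega(X)\le M/2$. Choose a demand vector $b$ with $b=\omega$ on $X$ and $-\omega\le b\le0$ on $P\setminus X$.

**Step 2**: (Pushing in both directions)
Run Push on $\mathcal N_i(P)$ for $b$, and separately for $-b$. If either run leaves more than $\delta M$ of supply unmet, take the set $S$ of Lemma 5.1 for that run. In this case replace $P$ by the unfinished classes $P\setminus S$ and $S$, in this order, discard $W$, and stop.

**Step 3**: (Recording the paths)
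Decompose both flows into paths by (K1). For each path, add to $W$ a *real* arc from its start to its end, weighted by its amount. For each of the two runs, add at most $|P|$ weighted *fake* arcs that pair the unmet supply with the unmet demand. If the round is not final, go to Step 1.

**Step 4**: Declare $P$ finished, and compute its core as described after Lemma 5.2.

The set $X$ in Step 1 is easy to find when no class exceeds $2M/3$. Take a class of weight at least $M/3$ if there is one, and otherwise collect classes until their weight reaches $M/3$. Then pass to the complement if necessary.

A completed round adds weight $|b(v)|\le\omega(v)$ both into and out of each vertex $v$. All its arcs join $X$ and $P\setminus X$, and its fake arcs weigh at most $2\delta M$ in total.

**Lemma 5.2.** Split *performs at most $R$ rounds. If it reaches* Step 4, *then*
$$\kappa_W(S)\ge\frac{\omega\langle P,S\rangle}{300\Lambda}\qquad(S\subseteq P).$$

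*Proof.* Let $\pi=\omega/M$ on $P$. For the analysis, choose a random vertex $\xi_0$ with distribution $\pi$. Given $\xi_{k-1}=u$, obtain $\xi_k$ by following each arc of round $k$ out of $u$ with probability equal to its weight divided by $2\omega(u)$, and staying at $u$ otherwise. Every $\xi_k$ has distribution $\pi$. Let $\mathsf H$ denote entropy in bits, $\mathsf I$ mutual information, and $h_2$ the binary entropy function.

Consider a completed round $k$ that is not final, with its set $X$ and vector $b$. Let $\chi$ indicate whether $\xi_{k-1}\in X$. By (2.1), the earlier arcs that cross $X$ weigh at most $M/100$. So $\xi_0$ and $\xi_{k-1}$ lie on different sides of $X$ with probability at most $1/200$, and
$$\mathsf H(\chi\mid\xi_0)\le h_2(1/200)<0.05 .$$
Given $\xi_k=v$, the last step crossed $X$ with probability $|b(v)|/(2\omega(v))\le1/2$. Since $h_2(x)\ge2x$ on $[0,1/2]$,
$$\mathsf H(\chi\mid\xi_k)\ge\sum_v|b(v)|/M\ge2/3 .$$
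By the Markov property,
$$\mathsf H(\xi_0\mid\xi_k)-\mathsf H(\xi_0\mid\xi_{k-1})=\mathsf I(\xi_0;\xi_{k-1}\mid\xi_k)\ge\mathsf I(\xi_0;\chi\mid\xi_k)\ge\mathsf H(\chi\mid\xi_k)-\mathsf H(\chi\mid\xi_0)>\tfrac12 .$$
As $\mathsf H(\xi_0\mid\xi_k)\le\log_2n$, there are at most $2\log_2n$ such rounds. At most one further round follows.

Now let $C$ be the large class of the final round. Passing to the complement of $S$ if necessary, assume $\omega(S\cap C)\le\omega(C)/2$. By (2.2), $\omega(S\cap C)\le100\Lambda\kappa_W(S)$.

The final round adds arcs of weight $\omega(S\setminus C)$ from $S\setminus C$ to $C$. At most $\omega(S\cap C)$ of this weight ends in $S$. Hence $\omega(S\setminus C)\le\kappa_W(S)+\omega(S\cap C)$. Together these inequalities give $\omega(S)\le300\Lambda\kappa_W(S)$. □

To define the core, consider the following walk on the vertices of $P$ with positive weight. From $u$ it follows each outgoing arc $e$ of $W$ with probability $W(e)/(2R\omega(u))$, and otherwise it stays at $u$. It stays with probability at least $1/2$, and $\pi$ is stationary.

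Let $p^+(v)$ be the probability that a $t$-step walk from $v$ uses a fake arc. Let $p^-(v)$ be the probability that a stationary $t$-step walk uses a fake arc, given that it ends at $v$. This is the analogue of $p^+$ for the reversed walk.

We compute both vectors within additive error $0.01$ by $t$ matrix-vector products each, using fixed-point numbers of $O(\log n)$ bits. This is deterministic and takes $\tilde O(|P|^2)$ time. The *core* of $P$ consists of the vertices of positive weight for which both computed values are at most $0.09$.

**Lemma 5.3.** *The vertices of $P$ outside the core have total weight at most $M/8$. Every demand vector $b$ supported on the core with $|b|\le2\omega$ can be routed fractionally along walks of at most $2t$ real arcs of $W$, with load at most $2tW(e)$ on each arc $e$.*

*Proof.* A stationary step uses a fake arc with probability at most $2R\delta M/(2RM)=\delta$. So $p^+$ and $p^-$ have $\pi$-averages at most $t\delta=1/200$. A vertex of positive weight outside the core has one of these values above $0.08$. By Markov's inequality, such vertices have $\pi$-measure at most $2/(200\cdot0.08)=1/8$. On the core both values are at most $0.1$.

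Let $\Pi$ be the transition matrix of the walk. Since $W$ has equal weight into and out of every vertex, a stationary step leaves $S$ with probability $\kappa_W(S)/(4RM)$. By Lemma 5.2, the walk has conductance at least $\Phi$.

The matrix $2\Pi-I$ is stochastic with stationary distribution $\pi$, so it is a contraction in $L^2(\pi)$. For every $x$ of mean zero it follows that
$$\|\Pi x\|^2\le\langle x,\Pi x\rangle\le(1-\Phi^2/2)\|x\|^2 .$$
The second inequality is Cheeger's inequality [20] for the average of $\Pi$ and its time reversal. Since $\pi\ge n^{-6}$, we get $|\Pi^s(u,v)/\pi(v)-1|\le n^6e^{-s\Phi^2/4}$. Thus
$$0.99\,\pi(v)\le\Pi^s(u,v)\le1.01\,\pi(v)\qquad(s\ge t). \tag{5.2}$$

Let $u$ and $v$ be in the core, and consider a $2t$-step walk from $u$. By (5.2), it ends at $v$ with probability at least $0.99\pi(v)$. The probability that it ends at $v$ and uses a fake arc in its first half is at most $1.01p^+(u)\pi(v)$. For the second half the corresponding bound is $1.01p^-(v)\pi(v)$. Hence the walk ends at $v$ without using a fake arc with probability at least $\pi(v)/2$.

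Let $Z$ be the total supply of $b$. For each supply vertex $u$ and demand vertex $v$, send $b(u)|b(v)|/Z$ units along the walk conditioned on this event. This routes $b$. The load on a real arc $e$ due to step $s$ is at most
$$2\sum_{u,v}\frac{b(u)|b(v)|}{Z\,\pi(v)}\ \Pr\nolimits_u[\text{step }s\text{ uses }e,\text{ and the walk ends at }v].$$
If $s\le t$, apply (5.2) to the part of the walk after step $s$, sum over $v$, and use $b(u)\le2M\pi(u)$. If $s>t$, apply (5.2) to the part before step $s$, sum over $u$, and use $|b(v)|\le2M\pi(v)$.

In both cases the load is at most $4.04M$ times the stationary probability $W(e)/(2RM)$ of using $e$. Over the $2t$ steps this totals at most $4.04\,tW(e)/R\le2tW(e)$. □

The next lemma makes this routing effective. It allows us to replace the hubs of level $i$ by arcs of $G$ and hubs of lower levels.

**Lemma 5.4.** *Let $P\in\mathcal P_i$, and let $b$ be a demand vector on $P$ with $|b|\le2\sigma\nu_i$. In $\tilde O(|P|^2)$ time we can route $b$ integrally in $\mathcal N_i(P)$ with all capacities multiplied by $4rtR$.*

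*Proof.* The vector $b$ satisfies the assumptions of Lemma 5.3. Form a network on $P$ from the real arcs of $W$, with capacities $2tW(e)$ and parallel arcs merged. Order it arbitrarily, and run Push with $h=12t|P|$. Let $F$ be the value obtained, and let $Z$ be the total unmet supply.

By Lemma 5.3, the unmet demand vector is routed within the same capacities by a fractional flow $\psi$ with $\sum\psi\le2tZ$. On saturated arcs $\psi\le\varphi$. Lemma 3.1(a)–(c) gives
$$hZ=\sum\psi(u,v)(d(u)-d(v))\le3|P|\cdot2tZ+4hF .$$
Thus $Z\le8F$, so at most $8/9$ of the supply is unmet.

Repeat this with the unmet demand vector and fresh capacities. The total supply is an integer and is initially at most $n^6$, so it vanishes after at most $r$ runs. We can divide the resulting flow integrally among parallel arcs so that each real arc $e$ carries at most $2rtW(e)$.

Finally, replace each real arc by its path, using (K1). The paths come from at most $2R$ flows, each feasible in $\mathcal N_i(P)$. Hence the result is at most $4rtR$ times the capacities. □

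**Lemma 5.5.** *Each stage takes $\tilde O(n^2)$ time, and $c(A_{i+1})\le c(A_i)/2$. In particular $A_{L+1}=\emptyset$.*

*Proof.* When $P$ is divided in Step 2, both parts have weight more than $\delta M$, since one contains the unmet supply and the other the unmet demand. Weights are integers at most $n^6$, so divisions occur at no more than $\Delta$ depths. The classes at one depth are disjoint. A call of Split takes $\tilde O(|P|n)$ time by Lemmas 3.1, 5.1 and 5.2 and Theorem 4.4. This proves the time bound.

An arc from a later class to an earlier class goes from $S$ to $P\setminus S$ in the division that separated its ends. In that division $F\le M/2$ and $\mu_i(P)\le M$, so Lemma 5.1 gives $c(S,P\setminus S)\le9M/\Gamma$. Since $\omega(V)=2\sigma c(A_i)$, all such arcs have total capacity at most
$$18\Delta\sigma\,c(A_i)/\Gamma=c(A_i)/4 .$$
By Lemma 5.3, the arcs of $A_i$ with an end outside the cores have total capacity at most $\mu_i(V)/8=c(A_i)/4$. The last claim follows from $c(A_1)\le n^4<2^L$. □

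### 5.3. The whole algorithm

We record a flow that uses hubs as a tuple $(\psi;\beta_1,\dots,\beta_L)$. Here $\psi$ is its part on the arcs of $G$, and $\beta_j(v)$ is the net amount sent from $v$ to hubs of level $j$. The boundary of the tuple is $\partial\psi+\sum_j\beta_j$.

Each hub of level $j$ conserves flow and has all its neighbors in one class of $\mathcal P_j$. So $\beta_j$ sums to zero on every class of $\mathcal P_j$. We say that the tuple has *load* at most $\lambda$ if $0\le\psi\le\lambda\Gamma c$ and $|\beta_j|\le\lambda\nu_j$ for all $j$.

**Procedure** Order-and-Push$(\mathcal N)$

**Step 1**: (Global ordering)
Perform stages $1,\dots,L$.

**Step 2**: (Global push)
Run Push on $\mathcal N_{L+1}(V)$ with a supply at $s^+$ and an equal demand at $s^-$, both larger than the total capacity of that network. Multiply the resulting flow by $\sigma$ and record it as $(\psi;\beta_1,\dots,\beta_L)$.

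**Step 3**: (Removing the hubs)
For $i=L,L-1,\dots,1$ do the following. Route the restriction of $\beta_i$ to each $P\in\mathcal P_i$ by Lemma 5.4, add these flows to the tuple, and put $\beta_i\leftarrow0$.

**Step 4**: (Rounding)
Round $\psi/(2\sigma\Gamma)$ by (K2) and return the result.

Repeating this procedure on residual networks, we arrive at our main theorem.

**Theorem 5.6.** *A maximum flow in a directed network with $n$ vertices, no parallel arcs and integer capacities at most $U$ can be found deterministically in $O(n^2(\log n)^{O(1)}\log U)$ time.*

*Proof.* First suppose that the capacities are at most $n^2$. Let $\hat v^*$ be the maximum flow value in $\mathcal N$, and let $F$ be the value found by Push in Step 2. Both $s^+$ and $s^-$ remain unmet, and $\mu_{L+1}=0$ by Lemma 5.5. Lemma 5.1 therefore gives an $s^+$–$s^-$ cut of $\mathcal N$ with capacity at most $15F/\Gamma$. Thus $\hat v^*\le15F/\Gamma$.

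After Step 2 the tuple has load at most $\sigma$. As long as the load is at most $2\sigma$, Lemma 5.4 applies to $\beta_i$. The flows it returns use only hubs of levels below $i$, and their boundaries add up to $\beta_i$. So the boundary of the tuple does not change.

The classes of $\mathcal P_i$ are disjoint. Hence each level increases the load by at most $4rtR=\sigma/L$, and the load never exceeds $2\sigma$. After Step 3 all $\beta_j$ vanish. It follows that $\psi/(2\sigma\Gamma)$ is a fractional $s^+$–$s^-$ flow in $\mathcal N$ of value
$$F/(2\Gamma)\ge\hat v^*/30 .$$
By Lemmas 3.1, 5.4 and 5.5 and (K2), Order-and-Push returns an integral flow of at least this value in $\tilde O(n^2)$ time.

For general $U$, reveal the capacities one bit at a time, starting from the most significant bit. In each of the $O(\log U)$ phases, double the maximum flow of the previous phase. The previous minimum cut then has residual capacity at most $m<n^2$. We may therefore merge parallel residual arcs and truncate their capacities at $n^2$ without changing the residual maximum flow value.

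Each call of Order-and-Push on the current residual network, prepared in this way, multiplies that value by at most $29/30$. The value is an integer, so it is zero after $O(\log n)$ calls. □

## 6. Conclusion

We have shown that global orderings and pushes give a deterministic $\tilde O(n^2\log U)$-time maximum flow algorithm for integer capacities. It performs $O(\log^2n\log U)$ ordering stages, compared with the $O(n\log nU)$ orderings of [8, 17]. Our orderings are not MA orderings, and each stage is itself computed by pushes guided by the previous ordering. The power of $\log n$ in our bound is large, so we make no claim of practical efficiency.

Our decomposition takes near-linear time as soon as $m\ge n^{1+\eta}$, whereas Procedure Push may take quadratic time even on sparse networks. It remains to be seen whether a maximum flow can be found deterministically in $\tilde O((m+n^{1+\eta})\log U)$ time.
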